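# PACKING SURVIVABLE SUBGRAPHS WITH TWO TERMINALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph with two terminals $s$ and $t$, call a spanning subgraph *survivable* if it is connected and contains two edge-disjoint $st$-paths. We prove that there are $k$ edge-disjoint survivable subgraphs if and only if every partition of the nodes into $p$ sets is crossed by at least $k(p-1)$ edges, and by at least $kp$ edges when it separates $s$ from $t$. This extends the tree packing theorem of Tutte and Nash-Williams to the partition inequalities with two terminals. It follows that the two-terminal (1,2)-survivable network polytope has the integer decomposition property, and that a packing of minimum cost can be found in polynomial time. The characterization fails for three terminals. If each subgraph must contain $\ell$ edge-disjoint $st$-paths, it fails for every $\ell\ge5$, and packing two subgraphs is NP-complete when $\ell$ is part of the input.

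---

## 1. Introduction

In the (1,2)-survivable network design problem one is given a graph $G=(V,E)$ and a set $T\subseteq V$ of *terminals*. A spanning subgraph is *survivable* if it is connected and any two terminals are joined in it by two edge-disjoint paths. Cutting plane methods for this problem rely on the partition inequalities of Grötschel, Monma and Stoer [14]. These ask for $p-1$ edges across a partition of $V$ into $p$ sets, and for $p$ edges if the terminals do not all lie in one set.

Without terminals, these inequalities have an exact combinatorial meaning. By the theorem of Tutte [24] and Nash-Williams [22], a graph satisfies them $k$ times over if and only if it has $k$ edge-disjoint spanning trees. With terminals, much of the work has been on separation. Kerivin and Mahjoub [15] gave a polynomial algorithm. Barahona and Kerivin [3] improved it by showing that optimizing over the partitions that separate two given terminals is a submodular intersection problem. They also proved that the corresponding problem for three terminals is NP-hard.

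Their result suggests that the case of two terminals may have a packing theorem of its own. Several facts about this case are known. A cheapest survivable subgraph can be found in polynomial time, see Arkin and Hassin [1]. Partitions separating two nodes govern the orientation theorems of Frank, Király and Király [12], and their structure was recently studied by Bérczi, Chandrasekaran, Király and Szabo [4]. Fractional packings can be obtained from the theory of submodular flows [11,16].

These results do not give integer packings. Submodular intersection does not provide them in general, since packing common bases of two matroids is intractable [5]. Paths and trees are also hard to combine: it is NP-complete to decide whether a graph has an $st$-path and a spanning tree that are edge-disjoint [6]. When $T=V$, packing two survivable subgraphs includes the NP-complete problem of splitting a 4-regular graph into Hamilton cycles [23]. See [17] for recent work on sufficient conditions for splitting a graph into highly connected spanning subgraphs.

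Here we prove that, with two terminals, the partition inequalities characterize integer packings exactly. To our knowledge this was not known even for two subgraphs. The proof is constructive. It reduces the general case to that of two subgraphs in a 4-regular graph, which is then settled by rerouting cycles through the terminals.

Section 2 states the results and the classical theorems that we use. Section 3 translates the problem into one about directed graphs. Section 4 treats two subgraphs, and Section 5 treats any number. Section 6 derives the polyhedral and algorithmic consequences. Section 7 shows what happens with three terminals or with higher connectivity, and Section 8 mentions two open questions.

We close this section with some notation. Graphs and digraphs are finite and loopless, and may have parallel edges. Paths and cycles do not repeat nodes, and two parallel edges form a cycle. We put $n=|V|$. For $X\subseteq V$, the set of edges with exactly one end in $X$ is $\delta(X)$, and $d(X)=|\delta(X)|$. The set of edges with both ends in $X$ is $E(X)$. A subscript indicates the graph when needed. For a partition $\{V_1,\dots,V_p\}$ of $V$ into nonempty sets, $\delta(V_1,\dots,V_p)$ is the set of edges joining different sets. We write $X+v$ and $X-v$ for $X\cup\{v\}$ and $X\setminus\{v\}$. The symbol $[v\in X]$ is $1$ if $v\in X$ and $0$ otherwise.

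In a digraph, $\rho^-(X)$ and $\rho^+(X)$ count the arcs entering and leaving $X$. We shall use the identity

$$\rho^-(X)+\rho^-(Y)=\rho^-(X\cap Y)+\rho^-(X\cup Y)+d(X,Y),\tag{1}$$

where $d(X,Y)$ counts the arcs between $X\setminus Y$ and $Y\setminus X$, in either direction.

## 2. Partition inequalities and packing

### 2.1. Preliminaries

We need three classical theorems. In each of them the object in question can be found in polynomial time, see [11].

**Theorem 1.** [22,24]. *A graph has $k$ edge-disjoint spanning trees if and only if $|\delta(V_1,\dots,V_p)|\ge k(p-1)$ for every partition $\{V_1,\dots,V_p\}$ of its nodes.* $\square$

**Theorem 2.** [10,11]. *Let $g$ be an integer function on the nonempty subsets of $V$, possibly with negative values. Suppose that $g(V)=0$, and that $g(X)+g(Y)\le g(X\cap Y)+g(X\cup Y)$ whenever $X\cap Y\ne\emptyset$. Then $G$ has an orientation with $\rho^-(X)\ge g(X)$ for all $X\neq\emptyset$ if and only if*

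$$|\delta(X_1)\cup\dots\cup\delta(X_q)|\ge g(X_1)+\dots+g(X_q)$$

*for all pairwise disjoint nonempty sets $X_1,\dots,X_q\subseteq V$.* $\square$

**Theorem 3.** [9]. *Let $W_1,\dots,W_k$ be nonempty node sets of a digraph. Suppose that $\rho^-(X)\ge|\{i: W_i\cap X=\emptyset\}|$ for all $X\ne\emptyset$. Then there are disjoint arc sets $A_1,\dots,A_k$ such that, for each $i$, every node can be reached from $W_i$ by arcs of $A_i$.* $\square$

### 2.2. The present study

From now on $T=\{s,t\}$ with $s\ne t$, unless we say otherwise. For integers $k\ge1$ and $0\le j\le k$, consider the conditions

$$|\delta(V_1,\dots,V_p)|\ \ge\ \begin{cases}k(p-1)&\text{if $s$ and $t$ are in the same set,}\\ k(p-1)+j&\text{otherwise,}\end{cases}\tag{2}$$

for all partitions $\{V_1,\dots,V_p\}$ of $V$. Our main result is the following.

**Theorem 4.** *A graph $G$ has $k$ edge-disjoint connected spanning subgraphs, at least $j$ of which contain two edge-disjoint $st$-paths, if and only if it satisfies (2). The subgraphs can be found in polynomial time.*

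Necessity is easy. Shrinking the sets of a partition turns a connected spanning subgraph into a connected graph on $p$ nodes. If the subgraph is survivable and the partition separates $s$ from $t$, this graph is not a tree, so it has at least $p$ edges.

The case $j=0$ is Theorem 1. The case $j=k$ says that $k$ edge-disjoint survivable subgraphs exist exactly when the vector with all entries $1/k$ satisfies the partition inequalities

$$x(\delta(V_1,\dots,V_p))\ \ge\ \begin{cases}p-1&\text{if $s$ and $t$ are in the same set,}\\ p&\text{otherwise.}\end{cases}\tag{3}$$

Thus the separation algorithm of [3] also decides the packing problem.

In a $2k$-edge-connected graph, a partition into $p\ge2$ sets is crossed by at least $kp$ edges. Hence its $k$ spanning trees and its $2k$ paths between two nodes can be chosen compatibly.

**Corollary 1.** *For any two nodes $s,t$ of a $2k$-edge-connected graph, there are $k$ edge-disjoint connected spanning subgraphs, each containing two edge-disjoint $st$-paths.* $\square$

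The polyhedral form of the result is as follows. Let $Q$ be the set of vectors $x\in[0,1]^E$ that satisfy (3).

**Theorem 5.** *Suppose that there are two terminals, and let $k$ be a positive integer. Every integer vector in $kQ$ is the sum of $k$ incidence vectors of survivable subgraphs. Such a sum, written with multiplicities, can be found in time polynomial in the size of $G$ and in $\log k$.*

In particular, $Q$ is the convex hull of the incidence vectors of survivable subgraphs. That consequence can also be derived from [11,16]. What is new in Theorem 5 is the integer decomposition.

## 3. A directed formulation

### 3.1. Networks

**Lemma 1.** *A graph satisfies (2) if and only if it has an orientation with*

$$\rho^-(X)\ge k+j\,[t\in X]\qquad\text{for all }\emptyset\ne X\subseteq V-s.\tag{4}$$

*Proof.* Adding (4) over the sets of a partition that do not contain $s$ gives (2).

For the converse, apply Theorem 2 to

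$$g(X)=k+j\,[t\in X]-(k+j)\,[s\in X].$$

This is a constant plus a modular function, and $g(V)=0$. Since $g(X)\le0$ when $s\in X$, it is enough to check families $X_1,\dots,X_q$ that avoid $s$. The remaining nodes then form a set $X_0\ni s$, and the required inequality is (2) for $\{X_0,X_1,\dots,X_q\}$. $\square$

A digraph on $V$ will be called a *$k$-network* if no arc enters $s$, no arc leaves $t$, $\rho^-(t)=2k$, and

$$\rho^-(X)\ge h(X):=k+k\,[t\in X]\qquad\text{for all }\emptyset\ne X\subseteq V-s.\tag{5}$$

Its nodes other than $s$ and $t$ are *inner* nodes. A *decomposition* of a $k$-network is a partition of the edges of the underlying undirected graph into $k$ survivable subgraphs. These subgraphs need not respect the directions of the arcs. Notice that each of them has exactly two edges at $t$.

In Sections 4 and 5 we prove the statement below.

**Theorem 6.** *Every $k$-network has a decomposition, and one can be found in polynomial time.*

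**Lemma 2.** *Theorem 6 implies Theorem 4.*

*Proof.* Suppose that $G$ satisfies (2). Orient it as in Lemma 1 and delete the arcs entering $s$. Add a node $t'$, with $k+j$ arcs from $t$ to $t'$ and $k-j$ arcs from $s$ to $t'$.

Consider a set that contains $t'$ but not $s$. If it avoids $t$, all $2k$ new arcs enter it. If it contains $t$, it is entered by at least $k+j$ old arcs and by $k-j$ new ones. So we have a $k$-network with terminals $s$ and $t'$.

Take a decomposition. In each of its subgraphs, the two edges at $t'$ are the last edges of two $st'$-paths. Hence the subgraph stays connected when $t'$ is deleted. At most $k-j$ subgraphs contain an edge $st'$. In each of the others both paths reach $t'$ from $t$, so there are two edge-disjoint $st$-paths. $\square$

### 3.2. Eliminating a node

To *split off* two arcs $(u,v)$ and $(v,w)$ is to replace them by an arc $(u,w)$, called a *shortcut*. If $u=w$, the two arcs are deleted and no shortcut is created. The next lemma is a variant of the directed splitting theorems of Mader [20] and of Bang-Jensen, Frank and Jackson [2]. We prove it in the form that we need.

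**Lemma 3.** *Let $v\notin\{s,t\}$ be a node of a digraph, with $\rho^-(v)\ge\rho^+(v)$. Suppose that the inequalities (5) hold, except possibly for $X=\{v\}$. Then every arc $(v,w)$ can be split off with some arc $(u,v)$ so that this remains true.*

*Proof.* Call $X\subseteq V-s$ *tight* if $X-v\ne\emptyset$ and $\rho^-(X)=h(X)$. From (1) we obtain:

$(*)$ If two tight sets $X,Y$ share a node other than $v$, then $X\cap Y$ and $X\cup Y$ are tight and $d(X,Y)=0$.

Splitting off $(u,v)$ and $(v,w)$ lowers $\rho^-(X)$ by one in the following two cases, and leaves it unchanged otherwise:

(a) $u,w\in X$ and $v\notin X$;

(b) $v\in X$ and $u,w\notin X$.

We need an arc $(u,v)$ for which no tight set is of either kind. Let $\mathcal Y$ be the family of tight sets that contain $v$ but not $w$.

Suppose first that $\mathcal Y=\emptyset$. If no arc $(u,v)$ works, the tail of each such arc lies in a tight set that contains $w$ but not $v$. By $(*)$, the union $M$ of these sets is tight. All arcs entering $v$ come from $M$, and $(v,w)$ enters $M$. Thus $\rho^-(M+v)<\rho^-(M)=h(M+v)$, a contradiction.

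Suppose now that $\mathcal Y\ne\emptyset$. For $Y\in\mathcal Y$, let $a(Y)$ count the arcs from $Y-v$ to $v$, and let $b(Y)$ count those from $v$ to $Y-v$. We have

$$h(Y)=h(Y-v)\le\rho^-(Y-v)=h(Y)-\rho^-(v)+a(Y)+b(Y),$$

so $a(Y)+b(Y)\ge\rho^-(v)$. Apart from $(v,w)$, there are fewer than $2\rho^-(v)$ arcs at $v$. Therefore any two members of $\mathcal Y$ share a node other than $v$. By $(*)$, the family $\mathcal Y$ has a member $Y$ contained in all the others.

Since $b(Y)\le\rho^+(v)-1<\rho^-(v)$, there is an arc $(u,v)$ with $u\in Y$. For this arc no tight set is of kind (b), by the choice of $Y$. A tight set $X$ of kind (a) would share $u$ with $Y$, while $(v,w)$ would join $Y\setminus X$ to $X\setminus Y$. This contradicts $(*)$. $\square$

**Lemma 4.** *In a $k$-network, either some inner node $v$ has $\rho^-(v)>\rho^+(v)$, or $\rho^+(s)=2k$ and $\rho^-(v)=\rho^+(v)$ for all inner nodes $v$.*

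*Proof.* The sum of $\rho^-(v)-\rho^+(v)$ over the inner nodes equals $\rho^+(s)-2k$. This is nonnegative, by (5) for $X=V-s$. $\square$

Let $v$ be an inner node of a $k$-network with $\rho^-(v)\ge\rho^+(v)$. To *eliminate* $v$, we apply Lemma 3 until no arc leaves $v$, and then delete $v$. The result is a $k$-network on $V-v$. An arc that entered $v$ and did not become part of a shortcut is called *spare*. Thus

$$\text{(number of shortcuts)}+\text{(number of spare arcs)}=\rho^-(v)\ge k.\tag{6}$$

To *restore* a shortcut $uw$ in a subgraph is to replace it by the edges $uv$ and $vw$ from which it came. This keeps the subgraph connected, preserves the existence of two edge-disjoint $st$-paths, and makes $v$ one of its nodes.

## 4. The case of two subgraphs

In this section we prove Theorem 6 for $k=2$.

### 4.1. Reductions

We say that a 2-network is *reduced* if $\rho^+(s)=4$, every inner node has $\rho^-(v)=\rho^+(v)=2$, and

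$$d(X)\ge6\qquad\text{for every set $X$ of at least two inner nodes.}\tag{7}$$

The underlying graph of a reduced network is 4-regular.

**Lemma 5.** *If a 2-network $D$ is not reduced, one can construct a 2-network $D'$ with fewer arcs, such that any decomposition of $D'$ yields one of $D$.*

*Proof.* *Case 1. Some inner node has $\rho^-(v)>\rho^+(v)$.* Obtain $D'$ by eliminating $v$. There is at least one spare arc. In a decomposition of $D'$, restore all shortcuts. If there was a shortcut, then $v$ now belongs to one of the two subgraphs, and a spare arc attaches it to the other if necessary. If there was none, (6) gives two spare arcs, one for each subgraph. Edges that remain unused are assigned arbitrarily, here and below.

If Case 1 does not apply, Lemma 4 gives $\rho^+(s)=4$ and $\rho^-(v)=\rho^+(v)$ for all inner nodes. In particular, every nonempty set $X$ of inner nodes has $d(X)=2\rho^-(X)\ge4$.

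*Case 2. Some inner node has $\rho^-(v)\ge3$.* Split off one pair of arcs at $v$, using Lemma 3. At least two arcs still enter $v$, so the result $D'$ is a 2-network. In a decomposition of $D'$, restore the shortcut if one was created.

*Case 3. Some set $X$ of at least two inner nodes has $d(X)=4$.* A partition of $X$ into $q$ sets is crossed by at least $(4q-4)/2$ edges of $E(X)$. By Theorem 1, the graph $(X,E(X))$ has two edge-disjoint spanning trees. Obtain $D'$ by shrinking $X$ to a node $x$. This is a 2-network with fewer arcs.

In a decomposition of $D'$, both subgraphs have an edge at $x$, so neither has all four. Hence in each subgraph at most one of the two $st$-paths passes through $x$. Expand $x$, and give one of the two trees to each subgraph. Both subgraphs are connected, and a path through $x$ can be continued along the tree.

If none of the three cases applies, $D$ is reduced. $\square$

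### 4.2. Non-separating cycles

Let $G$ be the underlying graph of a reduced 2-network. A *ring* is the edge set of a cycle of $G$ through $s$ and $t$. We write $V(R)$ for the nodes of a ring $R$, and $G-R$ for the graph $(V,E\setminus R)$.

**Lemma 6.** *The graph $G$ has two disjoint rings.*

*Proof.* We follow the usual proof of Petersen's 2-factor theorem. Replace each inner node by two nodes, one taking its entering arcs and the other its leaving arcs. Replace each of $s$ and $t$ by two nodes of degree two. This gives a 2-regular bipartite graph, whose edges we color alternately red and blue.

In the network, each color then has two arcs leaving $s$, two arcs entering $t$, and one arc entering and one leaving each inner node. So each color contains two $st$-paths with no common inner node. $\square$

The next lemma is the main step. The idea of rerouting so as to enlarge one component goes back to Tutte [25]. See also Mader [21] for non-separating paths in edge-connected graphs.

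**Lemma 7.** *If $R$ and $B$ are disjoint rings, then there is a ring $R'$, disjoint from $B$, such that $G-R'$ is connected.*

*Proof.* Let $C$ be the node set of the component of $G-R$ that contains $B$, and let $U=V\setminus C$. Then $s,t\in C$ and $\delta(U)\subseteq R$. Suppose that $U\ne\emptyset$, and consider

$$H=(V,\ R\cup E(U)).$$

This graph has no edge of $B$. Nodes of $U$ have degree four in $H$, and nodes of $C$ have degree zero or two. So every cut of $H$ has even size.

We shall show that $H$ contains a ring $R'$ that misses an edge of $\delta(U)$. The edges of $G-R$ inside $C$ are not in $H$. Hence the component of $G-R'$ containing $B$ will include $C$ and at least one node of $U$. Repeating this step proves the lemma.

Assume, to the contrary, that every ring in $H$ contains all of $\delta(U)$. Let

$$\mathcal S=\{S\subseteq V:\ s\in S,\ t\notin S,\ d_H(S)=2\}.$$

Every $st$-cut of $H$ meets both $st$-paths of $R$. So the members of $\mathcal S$ define minimum $st$-cuts of $H$, and each such cut consists of one edge from each of these paths. The family $\mathcal S$ contains $\{s\}$ and $V-t$. By submodularity, it is closed under union and intersection.

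We claim that each $e\in\delta(U)$ belongs to $\delta_H(S)$ for some $S\in\mathcal S$. Since $H-e$ has no ring, Menger's theorem gives either an edge $f$ joining $s$ and $t$, or an inner node $z$, that meets all $st$-paths of $H-e$. In the first case $\{e,f\}$ is the required cut.

In the second case, let $S$ be the set of nodes reachable from $s$ in $H-e-z$. Apart from $e$, the edges of $\delta_H(S)$ join $z$ to $S$, and those of $\delta_H(S+z)$ join $z$ to nodes outside $S$. Therefore

$$d_H(S)+d_H(S+z)\le 2+d_H(z)\le6.$$

Both terms are even and at least two, so $S$ or $S+z$ belongs to $\mathcal S$. One of the two $st$-paths of $R$ avoids $z$, and it can cross the corresponding cut only at $e$. This proves the claim.

Now fix $u\in U$. Let $X$ be the smallest member of $\mathcal S$ that contains $u$, and let $Y$ be the largest member that does not. Put $K=X\setminus Y$. Then

$$d_H(K)\le d_H(X)+d_H(Y)=4.$$

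Every member of $\mathcal S$ either contains $K$ or is disjoint from it. By the claim, no edge of $\delta(U)$ has both ends in $K$. All edges of $G$ that meet $U$ belong to $H$, so $\delta_G(K\cap U)\subseteq\delta_H(K)$. Thus $d_G(K\cap U)\le4$, and (7) gives $K\cap U=\{u\}$.

On the other hand, $u$ has degree four, so it has an edge $uu'\notin R$. This edge lies in none of $\delta(U)$, $\delta_H(X)$ and $\delta_H(Y)$, since these sets are contained in $R$. Hence $u'\in K\cap U$, a contradiction. $\square$

### 4.3. Finding the two subgraphs

**Lemma 8.** *Every 2-network has a decomposition, and one can be found in polynomial time.*

*Proof.* By Lemma 5 we may assume that the network is reduced. Take disjoint rings $R$ and $B$ from Lemma 6. Use Lemma 7 to change $R$ so that $G-R$ is connected. Then keep $R$ fixed, and use Lemma 7 again to change $B$ so that $G-B$ is connected.

All degrees in $L=(V,E\setminus(R\cup B))$ are even. Give $L$ an Eulerian orientation, so that each set $X$ is entered by $d_L(X)/2$ arcs. We check the hypothesis of Theorem 3 for $W_1=V(R)$ and $W_2=V(B)$. Let $X\neq\emptyset$.

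- If $X$ misses both sets, it consists of inner nodes and $d_L(X)=d_G(X)\ge4$.
- If $X$ misses $V(B)$, then $X\ne V$, and the connected graph $G-R$ has an edge in $\delta(X)$. This edge is not in $B$. So $d_L(X)$ is positive, and hence at least two.
- The case in which $X$ misses $V(R)$ is symmetric.

We obtain disjoint edge sets $A_1,A_2$ of $L$ that connect every node to $V(R)$ and to $V(B)$ respectively. Then $R\cup A_1$ and $B\cup A_2$ are disjoint and survivable. The remaining edges are assigned arbitrarily.

As for the running time, a splitting in Lemma 3 is found by testing each candidate arc with $O(n)$ minimum cuts. Lemma 5 is applied at most $|E|$ times, and each application produces a single smaller network. Lemma 7 takes at most $n$ steps, and each step looks for two internally node-disjoint $st$-paths in at most $|E|$ graphs $H-e$. $\square$

## 5. Any number of subgraphs

We now eliminate a node, decompose the smaller network, and put the node back into the subgraphs one at a time. For this we have to pass from subgraphs back to networks.

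**Lemma 9.** *A survivable graph with exactly two edges at $t$ can be oriented as a 1-network.*

*Proof.* Direct two edge-disjoint $st$-paths from $s$ to $t$. They use both edges at $t$. Connect the remaining nodes to these paths by a forest directed away from them. Direct all other edges arbitrarily, except that edges at $s$ leave $s$. Every node is reachable from $s$, and $t$ is reachable by two arc-disjoint paths. This gives (5) with $k=1$. $\square$

*Proof of Theorem 6.* We use induction on the number of inner nodes. If there are none, the network consists of $2k$ parallel arcs, which we group in pairs.

Otherwise, Lemma 4 gives an inner node $v$ with $\rho^-(v)\ge\rho^+(v)$. Eliminate $v$, and let $H_1,\dots,H_k$ be a decomposition of the resulting network on $V-v$.

We process the shortcuts and spare arcs of this elimination one by one. Throughout, the subgraphs $H_i$ are edge-disjoint, each has two edges at $t$, and every unprocessed shortcut belongs to one of them. Moreover, each $H_i$ is either a survivable graph on $V$, in which case we call it *finished*, or a survivable graph on $V-v$. We show that, as long as some subgraph is unfinished, each step increases the number of finished subgraphs by one.

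A spare arc is added to an unfinished subgraph, which becomes finished. A shortcut that belongs to an unfinished subgraph is restored, with the same effect.

It remains to treat a shortcut $f$ that belongs to a finished subgraph $H_i$. Choose an unfinished subgraph $H_m$. By Lemma 9, orient $H_i$ as a 1-network on $V$, and $H_m$ as a 1-network on $V-v$. Restore $f$, directing its two edges as a path through $v$ in the direction that $f$ received. This lowers no value $\rho^-(X)$, and it adds an arc entering $v$. Let $D$ be the union of the two digraphs.

We check that $D$ is a 2-network on $V$. No arc enters $s$, no arc leaves $t$, and four arcs enter $t$. If $X\subseteq V-s$ contains a node other than $v$, each of the two digraphs has at least $1+[t\in X]$ arcs entering $X$. Finally, $v$ is entered by at least one arc of the orientation of $H_i$ and by the added arc.

By Lemma 8, $D$ has a decomposition. We replace $H_i$ and $H_m$ by its two subgraphs, both of which are finished. Unprocessed shortcuts take part in this step as ordinary edges.

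By (6), there are at least $k$ items to process, so all subgraphs become finished. We then restore the remaining shortcuts and assign the unused edges arbitrarily. This is a decomposition of the original network. Altogether Lemma 8 is used at most $kn$ times, and $2k$ is at most the number of arcs. So the procedure is polynomial. $\square$

By Lemma 2, Theorem 4 is now proved.

## 6. Polyhedral and algorithmic consequences

### 6.1. Integer decomposition

If Theorem 4 is applied to a graph with multiplied edges, one subgraph may use two copies of the same edge. The construction below prevents this.

*Proof of Theorem 5.* Let $x\in kQ$ be integer. The graph with $x(e)$ copies of each edge $e$ satisfies (2) with $j=k$. Orient it as in Lemma 1.

Consider an edge $e=uv$ with $1\le x(e)\le k$. Suppose that $a$ of its copies go from $u$ to $v$ and $b=x(e)-a$ go from $v$ to $u$. Replace them by a *chain* $u=z_0,z_1,\dots,z_k,z_{k+1}=v$, where $z_1,\dots,z_k$ are new nodes. On each of the $k+1$ *links* $z_iz_{i+1}$ put $a$ forward arcs and $b$ backward arcs. On every link except the last, put $k-x(e)$ further forward arcs.

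The new digraph still satisfies (4) with $j=k$. For sets that contain an old node, this holds because the old arcs have been replaced by arc-disjoint paths. A nonempty set of new nodes contains a maximal interval of some chain. This interval is entered by $a+k-x(e)$ arcs at one end and $b$ arcs at the other, which makes $k$.

By Lemma 1 and Theorem 4, the new graph has edge-disjoint survivable subgraphs $H_1,\dots,H_k$. Let $F_i$ be the set of edges $e\in E$ such that $H_i$ has an edge on every link of the chain of $e$. Then $(V,F_i)$ is connected. Since the last link has $x(e)$ edges, $e$ belongs to at most $x(e)$ of the sets $F_i$.

A chain has $k^2+x(e)\le k^2+k$ edges. Every $H_i$ needs at least $k$ of them to connect the new nodes. So each $H_i$ has at most $2k$ edges in the chain, and therefore at most one edge on some link. It follows that the two $st$-paths of $H_i$ never traverse the same chain. Hence $(V,F_i)$ is survivable. Since $x(e)\le k$, we can add each edge $e$ to further sets $F_i$ until it lies in exactly $x(e)$ of them. This gives the decomposition.

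In particular, every rational point of $Q$ is an average of incidence vectors of survivable subgraphs. So the vertices of $Q$ are such vectors.

For large $k$ we use a standard rounding argument. The separation problem for $Q$ is polynomial [3,15]. By [13], we can therefore write $x/k=\sum_i\lambda_ix^i$ in polynomial time, as a convex combination of at most $|E|+1$ vertices of $Q$. Take $\lfloor k\lambda_i\rfloor$ copies of each $x^i$. What remains is an integer vector in $k'Q$, where $k'=\sum_i(k\lambda_i-\lfloor k\lambda_i\rfloor)$ is an integer not exceeding $|E|$. If $k'>0$, we decompose it as above. $\square$

### 6.2. Packings of minimum cost

Khanna, Naor and Shepherd [16] gave a polynomial algorithm for the following problem: choose a cheapest set of edges, and orient each of them, so that $\rho^-(X)\ge g(X)$ for all $X$. The nonnegative integer function $g$ is required to satisfy the supermodular inequality for all $X,Y$ with $X\cap Y\neq\emptyset$ and $g(X),g(Y)>0$.

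**Theorem 7.** *Given a graph with two terminals, nonnegative edge costs and an integer $k$, one can find in polynomial time $k$ edge-disjoint survivable subgraphs of minimum total cost, or decide that none exist. The same holds if the two $st$-paths in each subgraph must be internally node-disjoint.*

*Proof.* By Theorem 4 and Lemma 1, an edge set contains $k$ edge-disjoint survivable subgraphs if and only if it has an orientation satisfying (5). Let $g=h$ on the nonempty subsets of $V-s$, and $g=0$ elsewhere. The algorithm of [16] finds a cheapest such edge set, and Theorem 4 splits it.

For the second statement, observe that a survivable subgraph has at least $n$ edges. If it has exactly $n$, then it has a unique cycle, and this cycle passes through $s$ and $t$. Conversely, a connected spanning subgraph with a cycle through $s$ and $t$ contains one with $n$ edges. So we add a sufficiently large constant to all costs and solve the first problem. A packing with node-disjoint paths exists exactly when the optimum has $kn$ edges, and in that case the optimum is a cheapest one. $\square$

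### 6.3. Common spanning trees

If the ground set of two matroids can be partitioned into $k$ bases of each, it need not be possible to partition it into $k$ common bases. It is possible for strongly base orderable matroids [8], but graphic matroids do not have that property in general. Theorem 4 gives a positive result for certain pairs of graphic matroids. Write $H/ab$ for the graph obtained from $H$ by identifying the nodes $a$ and $b$.

**Corollary 2.** *Let $a\ne b$ and $c\ne d$ be nodes of a graph $H$. Suppose that the edge set of $H$ can be partitioned into $k$ spanning trees of $H/ab$, and also into $k$ spanning trees of $H/cd$. Then it can be partitioned into $k$ sets that are spanning trees of both.*

*Proof.* Form $G$ from $H$ by adding nodes $s,t$ and $k$ copies of each of $sa,sb,tc,td$. If $G$ has $n$ nodes, it has $k(n-4)+4k=kn$ edges.

Both $G-s$ and $G-t$ are unions of $k$ spanning trees. So $|E(X)|\le k(|X|-1)$ for every nonempty $X$ that misses $s$ or $t$. If $X$ contains both, then $|E(X)|\le|E(X-s)|+2k\le k|X|$. Adding these bounds over the sets of a partition gives (2) with $j=k$.

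Each of the $k$ subgraphs given by Theorem 4 has exactly $n$ edges, two of them at $s$ and two at $t$. Its unique cycle passes through $s$ and $t$, and so it contains $sa,sb,tc,td$. Deleting $t$ and contracting $sa,sb$ leaves a spanning tree of $H/ab$. By symmetry, the same edges form a spanning tree of $H/cd$. $\square$

## 7. More terminals and higher connectivity

### 7.1. The 3-terminal case

The example below is twice a well-known fractional point of the subtour relaxation of the traveling salesman problem.

**Lemma 10.** *There is a graph with three terminals in which every partition into $p\ge2$ sets is crossed by at least $2p$ edges, but which does not have two edge-disjoint survivable subgraphs.*

*Proof.* Take triangles $a_1a_2a_3$ and $b_1b_2b_3$. For $i=1,2,3$, join a terminal $t_i$ to each of $a_i$ and $b_i$ by two parallel edges. This graph is 4-edge-connected, which gives the bound on partitions.

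It has 9 nodes and 18 edges. Two edge-disjoint survivable subgraphs would have 9 edges each, so each would have a cycle through all three terminals. Such a cycle contains $a_it_i$ and $t_ib_i$ once for each $i$. It therefore meets $\delta(\{a_1,a_2,a_3\})$ in exactly three edges, which is impossible. $\square$

### 7.2. Higher connectivity between two terminals

Call a spanning subgraph *$\ell$-survivable* if it is connected and has $\ell$ edge-disjoint $st$-paths. Orient such a subgraph along these paths and then away from them, as in Lemma 9. Counting the arcs that enter the sets of a partition shows that two edge-disjoint $\ell$-survivable subgraphs can exist only if

$$|\delta(V_1,\dots,V_p)|\ \ge\ \begin{cases}2(p-1)&\text{if $s$ and $t$ are in the same set,}\\ 2(p-2+\ell)&\text{otherwise.}\end{cases}\tag{8}$$

**Theorem 8.** *For every $\ell\ge5$, there is a graph that satisfies (8) and does not have two edge-disjoint $\ell$-survivable subgraphs. When $\ell$ is part of the input, deciding whether two such subgraphs exist is NP-complete, even for graphs satisfying (8).*

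Both parts use the same construction. Take node-disjoint cycles of length at least three, and number the nodes of each consecutively, modulo its length. Let $N$ be the set of all their nodes, let $\pi$ be a permutation of $N$, and put $\ell=|N|$. Add the nodes $s$ and $t$. For each $x\in N$, add nodes $u_x,w_x$ and the edges

$$su_x\ \text{(twice)},\qquad u_x\pi(x),\qquad u_xw_x,\qquad xw_x,\qquad w_xt\ \text{(twice)}.$$

Call this graph $G_\pi$, and let $U=\{u_x:x\in N\}$.

Direct the added edges as they are written, and direct each cycle cyclically. There are then $2\ell$ arc-disjoint $st$-paths. Moreover, every nonempty set $X$ avoiding $s$ is entered by at least two arcs. This is clear if $X$ meets $U$. If $X$ avoids $U$ but meets a cycle, it is entered by an arc from $U$, and also by an arc of that cycle or a second arc from $U$. In the remaining case, $X$ is entered by both arcs into some $w_x$, or $X=\{t\}$. Adding over the sets of a partition, we see that $G_\pi$ satisfies (8).

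**Lemma 11.** *If $G_\pi$ has two edge-disjoint $\ell$-survivable subgraphs, then there are a map $c:N\to\{0,1\}$, constant on none of the cycles, and a number $\varepsilon_Z\in\{-1,0,1\}$ for each cycle $Z$, such that*

$$c(\pi(x))=c(x+\varepsilon_Z)\qquad\text{for all }x\in Z.\tag{9}$$

*Conversely, if such a map exists with all $\varepsilon_Z=0$, then $G_\pi$ has two such subgraphs.*

*Proof.* Give the two subgraphs the colors $0$ and $1$, and direct their $2\ell$ paths from $s$ to $t$. The cuts defined by $\{s\}$, $\{s\}\cup U$, $\{s\}\cup U\cup N$ and $V-t$ have $2\ell$ edges each. So each path crosses each of them exactly once, and all added edges are used in the direction in which they were written.

Every node is met by both colors. Hence, if the paths use all four edges at a node other than $s$ and $t$, then its two entering edges have different colors, and so do its two leaving edges.

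Let $c(x)$ be the color of the edge from $U$ to $x$, and let $c'(x)$ be the color of $xw_x$. The color of $u_xw_x$ differs from $c(\pi(x))$ and from $c'(x)$. Therefore $c(\pi(x))=c'(x)$.

At each node of a cycle $Z$, one added edge enters and one leaves. So the edges of $Z$ used by the paths form a circulation. If none is used, then $c'(x)=c(x)$ on $Z$. Otherwise all are used in the same direction, from $x$ to $x+\varepsilon$, where $\varepsilon=\pm1$. The color of the edge from $x$ to $x+\varepsilon$ then differs from $c'(x)$ and from $c(x+\varepsilon)$, so $c'(x)=c(x+\varepsilon)$. This proves (9). If $c$ were constant on $Z$, all edges with exactly one end on $Z$ would have the same color, and the other subgraph would be disconnected.

For the converse, suppose that $c(\pi(x))=c(x)$ for all $x$. For each $x\in N$, give color $c(x)$ to the path $s,u_{\pi^{-1}(x)},x,w_x,t$, and color $1-c(x)$ to the path $s,u_x,w_x,t$. These paths can be taken edge-disjoint. There are $\ell$ of each color, and each $u_x$ and $w_x$ lies on one of each color.

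Give the cycle edge between $x-1$ and $x$ the color $1-c(x)$. Since $c$ is not constant on the cycle, walking backwards from $x$ along edges of this color leads to a node $y$ with $c(y)=1-c(x)$. So both colors are connected and spanning. $\square$

*Proof of Theorem 8.* Take one cycle of length five and $\pi(x)=x+2$. By (9), $c$ would be invariant under adding $2-\varepsilon_Z\in\{1,2,3\}$, and hence constant. This settles $\ell=5$. For $\ell>5$, add $2(\ell-5)$ edges $st$. Then (8) holds and the four cuts above have $2\ell$ edges, so the first part of the proof of Lemma 11 applies unchanged.

The decision problem is clearly in NP. We reduce from the following NP-complete problem [19]: given a family of triples, color their elements with two colors so that no triple is monochromatic.

For each triple take a cycle on the nodes $0,\dots,6$. Assign to its three elements the *entries* $0,2,4$ and the *exits* $0,2,5$, in this order. For $x\in\{1,3,4,6\}$ put $\pi(x)=x+2$ in the same cycle. Order the occurrences of each element cyclically, and let $\pi$ map the exit of each occurrence to the entry of the next. This defines a permutation of $N$.

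Suppose that the triples have a coloring as required. Let $c(0),c(2),c(4)$ be the colors of the corresponding elements, and put $c(1)=c(3)=c(5)=c(6)=c(4)$. Then (9) holds with all $\varepsilon_Z=0$, and Lemma 11 gives the two subgraphs.

Conversely, suppose that the subgraphs exist, and take $c$ as in Lemma 11. Fix a cycle $Z$ and put $a=2-\varepsilon_Z$. The cyclic sequence $0,a,2a,\dots$ modulo 7 is one of

$$(0,1,2,3,4,5,6),\qquad(0,2,4,6,1,3,5),\qquad(0,3,6,2,5,1,4).$$

In all three, the entries appear in the order $0,2,4$. If $y$ is not an entry, then $y=\pi(y-2)$, and (9) gives $c(y)=c(y-a)$. So along this sequence $c$ is constant from each entry up to the node just before the next entry. Since $c$ is not constant on $Z$, the values $c(0),c(2),c(4)$ are not all equal.

For an exit $x$, (9) gives $c(\pi(x))=c(x+2-a)$, which is the value just before the entry $x+2$. For $x=0,2,5$ this is $c(0),c(2),c(4)$ respectively. Thus all entries assigned to one element have the same value. These values color the elements so that no triple is monochromatic. $\square$

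## 8. Final remarks

We have shown that, for two terminals, the partition inequalities play the same role for survivable subgraphs as they do for spanning trees. A violated inequality found by the algorithm of [3] certifies that no packing exists. When there is none, the procedure of Sections 3–5 produces a packing.

Two questions remain open. The first concerns $\ell$-survivable subgraphs for $\ell=3$ and $\ell=4$. The arguments of Section 3.2 and Section 5 do not depend on the number of $st$-paths, so the difficulty lies in the case of two subgraphs. A reduction to two colors by exchanges at a single node also appears in Blasiak's work on graphic matroids [7]. Our proof of Lemma 7, however, uses that the cuts defined by $\mathcal S$ have only two edges.

The second question is whether the subgraphs in Theorem 6 can be made to respect the directions of the arcs. Each would then contain a spanning arborescence rooted at $s$ and two arc-disjoint directed $st$-paths. This would extend Edmonds' theorem on disjoint arborescences [9,18] in the way that Theorem 4 extends Theorem 1.
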